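\documentclass{article}
\usepackage[a4paper,total={140mm,220mm}]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Entropy and Erd\H os--R\'enyi Limits of Dense Random Geometric Graphs in Convex Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise the convex geometries in which a dense random geometric graph converges to the Erd\H os--R\'enyi (ER) ensemble. The nodes may have any log-concave density, in any dimension. Edges may be formed by a hard threshold in any norm, or by any log-concave connection function. The average connection probability is assumed to stay away from $0$ and $1$. If $\beta$ is the covariance of two edges that share a node, we prove that the graph on $n$ nodes is within total variation distance $C\sqrt{n^3\beta}$ of the ER ensemble. When $n^2\beta\le c$, its entropy is within $Cn^3\beta$ of the ER entropy. The constants do not depend on the dimension, the node density or the norm. Hence the ensemble converges to ER for every fixed $n$ if and only if it does so for three nodes. The Euclidean ball shows that the scale $n^3\beta$ is optimal. For uniform nodes in the $\ell_a$ ball with the $\ell_b$ distance, the limit is ER exactly when $a=b=2$ or $b=\infty$.
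\end{abstract}

\section{Introduction}

Among random graphs on $n$ labelled nodes with a given expected number of edges, the Erd\H os--R\'enyi (ER) ensemble $G(n,p)$ has the largest Shannon entropy. A random geometric graph (RGG), in which nearby random points are joined, has less, because its edges depend on one another through the positions of the nodes. In high dimension this dependence sometimes disappears and sometimes survives. Knowing which happens tells us whether a proximity graph built from high-dimensional data can be told apart from noise.

The question has mostly been studied one space at a time. On the sphere, Devroye et al.\ \cite{DGLU} proved convergence to the ER ensemble as the dimension $d$ grows, and Bubeck et al.\ \cite{BDER} located the transition for dense graphs at $d\asymp n^3$. Recent work on the sphere treats sparser graphs \cite{DMSWX} and smooth connection functions \cite{MWX}. There are also results for independent log-concave coordinates \cite{BG}, anisotropic Gaussian nodes \cite{EM,BBH} and $\ell_q$ metrics on the torus \cite{BB}. These arguments rely on rotational symmetry or on independent coordinates. For general isotropic convex bodies, Jiang, Lee and Vempala \cite{JLV} related the central limit theorem (CLT) for an inner product to the Kannan--Lov\'asz--Simonovits conjecture, which has since been proved \cite{BKL}. That route is specific to the Euclidean distance.

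On the side of entropy, Badiu and Coon \cite{BC} showed that the entropy per edge decreases with $n$, so that three nodes give an upper bound for all larger graphs. Asymptotics in fixed dimension appear in \cite{VCB,BD2}. Our starting point is the work of Baker and Dettmann \cite{BD}, which builds on \cite{Erba}. They consider the cube and torus with independent coordinates, where the squared distances are jointly Gaussian in the limit. The limit is then ER precisely when adjacent distances are uncorrelated. They ask which other geometries have the ER limit, and single out the $L^p$ balls.

Without a Gaussian limit there is no evident reason for one covariance to decide the matter. Uncorrelated adjacent edges mean only that all positions have the same expected degree. The RGG on a circle has this property and is far from ER. In the theory of quasi-random graphs \cite{CGW}, one must in general look at four nodes. We show that under convexity three nodes are enough.

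Take a log-concave node density and a log-concave connection function, such as a hard threshold in any norm. Assume that the average connection probability $\bar p$ stays away from $0$ and $1$, and let $\beta$ be the covariance of two adjacent edges. Our results are the following.
\begin{enumerate}
\item The connection function is within $C\sqrt\beta$ of a constant in cut norm, with $C$ independent of the dimension and the geometry (Theorem \ref{thm:cut}).
\item The ensemble is within $C\sqrt{n^3\beta}$ of $G(n,\bar p)$ in total variation. For $n^2\beta\le c$, its entropy is within $Cn^3\beta$ of that of $G(n,\bar p)$ (Theorem \ref{thm:entropy}).
\item Convergence to ER for every fixed $n$ is equivalent to $\beta\to0$, and to the three-node entropy approaching its ER value (Corollary \ref{cor:three}). Asymptotic independence of two adjacent distances implies that of all the distances between $n$ nodes, for each fixed $n$ (Corollary \ref{cor:dist}).
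\item In the Euclidean ball the general bound gives the exact threshold $d\asymp n^3$, so the scale $n^3\beta$ cannot be improved (Proposition \ref{prop:ball}). We also settle the question of \cite{BD} about $L^p$ balls (Proposition \ref{prop:lp}).
\end{enumerate}
The first three results use no CLT and no isoperimetric estimate. They rest on Pr\'ekopa's theorem \cite{Prekopa} and McCann's displacement interpolation \cite{McCann}. A constant expected degree is a case of equality in Pr\'ekopa's theorem, and such cases were classified by Dubuc \cite{Dubuc}. Theorem \ref{thm:cut} can be read as a dimension-free stability statement for a function that is close to this equality in both of its variables.

Section 2 gives the definitions and three consequences of convexity. Section 3 proves the cut norm inequality, and Section 4 deduces the results on entropy and convergence. Section 5 treats balls, and Section 6 concludes.

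\section{Preliminaries}

A function $G\ge0$ is \emph{log-concave} if $G((1-t)x+ty)\ge G(x)^{1-t}G(y)^t$ for $0<t<1$. Products of log-concave functions are log-concave. By Pr\'ekopa's theorem \cite{Prekopa}, so is the integral of a log-concave function over some of its variables.

\begin{definition}
A `convex geometry' is a pair $(\nu,W)$, where $\nu$ is a probability measure on $\R^d$ with a log-concave density, and $W:\R^d\times\R^d\to[0,1]$ is a symmetric Borel function which is log-concave on $\R^{2d}$. The `ensemble' $\graph_n$ is formed by drawing $X_1,\dots,X_n$ independently from $\nu$, and then including each edge $(i,j)$ independently with probability $W(X_i,X_j)$. We write $I_{ij}$ for the indicator of this edge.
\end{definition}

The main example is the hard RGG, with $W(x,y)=\ind(\|x-y\|\le r_0)$ for an arbitrary norm and $\nu$ uniform on an arbitrary convex body. Soft RGGs with $W(x,y)=p(\|x-y\|/r_0)$ are included whenever $p$ is non-increasing and log-concave. This covers Rayleigh fading with any path loss exponent at least $1$.

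\begin{definition}
The `average connection probability' is $\bar p=\E I_{12}$. The `adjacent edge covariance' is
\[
\beta=\Cov(I_{12},I_{13})=\Var\left(\int W(X_1,y)\,d\nu(y)\right).
\]
The `cut norm' of $W-\bar p$ is $\|W-\bar p\|_\square=\sup_{S,S'}\big|\iint_{S\times S'}(W-\bar p)\,d\nu\,d\nu\big|$.
\end{definition}

\begin{definition}
The `entropy' of the ensemble is $H(\graph_n)=-\sum_g\Prob(g)\log_2\Prob(g)$. Its `entropy deficit' is $\Delta_n=\binom n2h_2(\bar p)-H(\graph_n)$, where $h_2$ is the binary entropy function.
\end{definition}

The ensembles $\graph_n$ and $G(n,\bar p)$ have the same expected number of edges. Therefore $\Delta_n$ is the relative entropy, in bits, of the first with respect to the second.

We fix $p_0\in(0,1/2)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p_0$ and may change between lines. Unmarked integrals and $L^q$ norms refer to $\nu$ or $\nu\otimes\nu$. In a double integral we abbreviate $\psi(y)$ and $\psi(y')$ to $\psi$ and $\psi'$. We write $[t]_+=\max(t,0)$.

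Our first lemma is a standard property of displacement interpolation \cite{McCann}.

\begin{lemma}\label{lem:interp}
Let $\alpha_0,\alpha_1\le K\nu$ be probability measures. They have a coupling $(Y_0,Y_1)$ such that the law of $Y_t=(1-t)Y_0+tY_1$ is at most $K\nu$ for all $t\in[0,1]$. For each Borel set $S$, the map $t\mapsto\Prob(Y_t\in S)$ is continuous.
\end{lemma}
\begin{proof}
By \cite{McCann}, there is a gradient $\Psi$ of a convex function which pushes $\alpha_0$ to $\alpha_1$. Moreover $\Psi_t=(1-t)\mathrm{id}+t\Psi$ pushes $\alpha_0$ to a measure with a Lebesgue density $r_t$, and $r_0(x)=r_t(\Psi_tx)\det D\Psi_t(x)$ for $\alpha_0$-almost every $x$. Let $\varrho$ be the density of $\nu$. The determinant is log-concave on positive semidefinite matrices, so
\[
r_t(\Psi_tx)\le r_0(x)^{1-t}r_1(\Psi x)^t\le K\varrho(x)^{1-t}\varrho(\Psi x)^t\le K\varrho(\Psi_tx).
\]
For continuity, approximate $\ind_S$ in $L^1(\nu)$ by bounded continuous functions. By the bound just proved, the error is uniform in $t$.
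\end{proof}

\begin{lemma}\label{lem:triple}
Let $|f|\le1$ and $\int f=0$. There is a random triple $(X^-,X^0,X^+)$ such that $X^0=(X^-+X^+)/2$ has law $\nu$, and $X^\pm$ has law $(1+g^\pm)\nu$, where $|g^\pm|\le1$ and $g^+-g^-=f$.
\end{lemma}
\begin{proof}
We may assume that $q=\int[f]_+$ is positive. Apply Lemma \ref{lem:interp} to $[-f]_+\nu/q$ and $[f]_+\nu/q$ with $K=1/q$. Then $Y_{1/2}$ has law $h\nu/q$ for some $0\le h\le1$. With probability $q$, take the triple $(Y_0,Y_{1/2},Y_1)$. Otherwise, take all three points equal to one sample from $(1-h)\nu/(1-q)$. This gives $g^\pm=[\pm f]_+-h$.
\end{proof}

We call this a \emph{triple for $f$}. If $G^-,G^0,G^+$ are the values of a log-concave function at two points and their midpoint, then $G^0\ge\sqrt{G^+G^-}$. Consequently
\begin{equation}\label{eq:mid}
G^++G^--2G^0\le\big(\sqrt{G^+}-\sqrt{G^-}\big)^2\le2(G^+-1)^2+2(G^--1)^2.
\end{equation}

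The third lemma is a version of the one-sided deviation inequality for convex functions of Paouris and Valettas \cite{PV}.

\begin{lemma}\label{lem:tail}
Let $G$ be log-concave, and let $\mu$ be a probability measure with a log-concave density. If $\int|G-1|\,d\mu\le s$ and $0<s\le1/8$, then $\int G^Md\mu\le3^{24Ms}$ for $0\le M\le1/(24s)$.
\end{lemma}
\begin{proof}
The function $P(t)=\mu(G\ge e^t)$ is log-concave by Pr\'ekopa's theorem. Markov's inequality gives $P(-8s)\ge3/4$ and $P(4s)\le1/4$. Hence $P(t)\le2e^{-t/(12s)}$ for all $t\ge0$. For $M=1/(24s)$ we obtain $\int G^Md\mu\le1+\int_0^\infty Me^{Mt}P(t)\,dt\le3$. Jensen's inequality covers smaller $M$.
\end{proof}

\section{Adjacent Edges Control the Cut Norm}

\begin{theorem}\label{thm:cut}
Every convex geometry with $\bar p\ge p_0$ satisfies
\[
\|W-\bar p\|_\square\le C\sqrt\beta,
\]
where $C$ depends only on $p_0$.
\end{theorem}

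Put $F=W/\bar p$ and $B=1/p_0$, so that $0\le F\le B$. Let $T$ and $A$ be the operators on $L^2(\nu)$ with kernels $F$ and $F-1$. The kernel $F_m$ of $T^m$ is log-concave by Pr\'ekopa's theorem. Define
\[
\eta=A1,\qquad \eps=\|\eta\|_2=\sqrt\beta/\bar p,\qquad \lambda=\sup_{|f|\le1}\|Af\|_1 .
\]
The function $\eta$ has mean zero, and is the relative deviation of the expected degree from its average. Since $\|W-\bar p\|_\square\le\lambda$, it is enough to prove that
\begin{equation}\label{eq:goal}
\lambda\le C\eps.
\end{equation}

The idea is to study the probability that a new node connects to $N$ given nodes, which is log-concave in their positions. If the given nodes are moved from $X^0$ to $X^+$ or to $X^-$, the normalised expectation of this probability gains about $(N\lambda)^2$, on average over the two signs. Unequal degrees can offset only about $N\eps$. Log-concavity forbids a net gain once random fluctuations are controlled, and taking $N$ of order $1/\lambda$ gives \eqref{eq:goal}. Before making this precise, we need to know that $\lambda$ is small.

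\subsection{A Qualitative Bound}

\begin{lemma}\label{lem:qual}
Along any sequence of convex geometries with $\bar p\ge p_0$ and $\eps\to0$, we have $\|A\|_\op\to0$. In particular $\lambda\to0$.
\end{lemma}
\begin{proof}
Suppose that $\|A\|_\op\to\rho>0$ along a subsequence. Constants in this proof may depend on $\rho$. Let $\Pi$ be the projection onto constant functions. Since $T=\Pi+A$, $\|A\Pi\|_\HS=\eps$ and $\|A\|_\HS\le B$, for each fixed $m$ we have
\begin{equation}\label{eq:power}
\|T^m-\Pi-A^m\|_\HS\to0 .
\end{equation}
Take a unit eigenfunction of $A$ with eigenvalue $\pm\|A\|_\op$. The eigenvalue equation shows that it is bounded by $C$ and has mean $o(1)$. Subtract the mean and call the result $\phi$. For even $m$, \eqref{eq:power} gives
\begin{equation}\label{eq:dirichlet}
\frac12\iint(\phi-\phi')^2F_m\to1-\rho^m .
\end{equation}
Thus $\rho\le1$.

\emph{The case $\rho<1$.} Take two independent triples for $f=\phi/\|\phi\|_\infty$. Apply \eqref{eq:mid} to $F_m(X_1^\bullet,X_2^\bullet)$, where $\bullet\in\{-,0,+\}$ and $m$ is even, and take expectations. By \eqref{eq:power}, the left side is
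\[
\langle g^+,A^mg^+\rangle+\langle g^-,A^mg^-\rangle+o(1)\ge\tfrac12\langle f,A^mf\rangle+o(1)\ge c\rho^m+o(1).
\]
The right side is at most $16\|F_m-1\|_2^2\le16B^2\rho^{2m-2}+o(1)$. As $c$ does not depend on $m$, this is impossible for large $m$.

\emph{The case $\rho=1$.} The function $\phi$ is bounded, has mean zero and has norm tending to $1$. So for some constant $c_0>0$, the sets $\{\phi\le-2c_0\}$ and $\{\phi\ge2c_0\}$ both have measure at least $c_0$.

Let $\alpha_z$ be the probability measure proportional to $F_2(z,\cdot)\nu$. By \eqref{eq:power} and \eqref{eq:dirichlet}, for $z$ outside a set of measure $o(1)$, its normalising constant is at least $1/2$ and $\alpha_z(|\phi-\phi(z)|>c_0)\le1/8$. For such $z$ we have $\alpha_z\le K\nu$ with $K=2B^2$. Also, with $c_1=c_0/128$,
\[
\iiint\ind\big(F_4(y,y')<c_1\big)F_2(z,y)F_2(z,y')\,d\nu(y)\,d\nu(y')\,d\nu(z)\le c_1 .
\]
After discarding a further set of measure at most $c_0/2$, we therefore have $(\alpha_z\otimes\alpha_z)(F_4<c_1)\le1/16$. Among the remaining points choose $z_0$ and $z_1$ with $\phi(z_0)\le-2c_0$ and $\phi(z_1)\ge2c_0$.

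Let $Y_t$ interpolate between $\alpha_{z_0}$ and $\alpha_{z_1}$ as in Lemma \ref{lem:interp}, and let $Y_t'$ be an independent copy. By log-concavity, $F_4(Y_t,Y_t')\ge c_1$ with probability at least $7/8$, for every $t$. Among $\lceil4K\rceil$ disjoint open subintervals of $(-c_0,c_0)$ of length $\ell=2c_0/\lceil4K\rceil$, there is one, say $(v,v+\ell)$, with $\nu(v<\phi<v+\ell)\le1/(4K)$. By continuity there is a $t$ with $\Prob(\phi(Y_t)\ge v+\ell)=3/8$. For this $t$ we also have $\Prob(\phi(Y_t)\le v)\ge3/8$. So $|\phi(Y_t)-\phi(Y_t')|\ge\ell$ with probability at least $9/32$, and
\[
K^2\iint(\phi-\phi')^2F_4\ge\left(\frac9{32}-\frac18\right)\ell^2c_1 .
\]
This contradicts \eqref{eq:dirichlet}.
\end{proof}

\subsection{Common Neighbours of Two Nodes}

For $X\sim\nu$, define the positive semidefinite kernel
\[
k(y,y')=\Cov\big(F(X,y),F(X,y')\big)=F_2(y,y')-(1+\eta)(1+\eta').
\]
Put $Q=[F_2-1]_+$ and $\Omega_s=\{|\eta|\le s\}$. Convexity will bound the upper tail of $k$, and positive semidefiniteness will transfer the bound to the lower tail.

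\begin{lemma}\label{lem:kernel}
There is $s_0=s_0(p_0)>0$ such that, if $0<\max(\lambda,\eps)\le s\le s_0$, then
\begin{equation}\label{eq:exp}
\iint F_2^{c/s}\le3,\qquad\iint e^{cQ/s}\le2,\qquad\iint_{\Omega_s\times\Omega_s}e^{c|k|/s}\le2 .
\end{equation}
Moreover, with $w=s/(s+|\eta|)$, every bounded function $\chi(y,y')$ satisfies
\begin{equation}\label{eq:holder}
\iint|\chi|k^2\le Cs^2\left(\iint|\chi|^3(ww')^{-2}\right)^{1/3}.
\end{equation}
In particular $\|k\|_2\le Cs$.
\end{lemma}
\begin{proof}
We have $k(y,\cdot)=A\big(F(\cdot,y)-1-\eta(y)\big)$, so $\|k\|_1\le B\lambda$ and $\|F_2-1\|_1\le Cs$. Lemma \ref{lem:tail} gives the first bound in \eqref{eq:exp}. For the other two it suffices to obtain some constant on the right, since we may then decrease $c$ and use H\"older's inequality. The second bound follows from the first, because $\ln F_2\ge Q/B^2$ wherever $F_2\ge1$.

Next, $[k]_+\le Q+|\eta|+|\eta'|$. By the Schur product theorem, the pointwise powers of $k$ are positive semidefinite, so $\iint_{\Omega_s^2}\sinh(ck/s)\ge0$. It follows that
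\[
\iint_{\Omega_s^2}\sinh(c|k|/s)\le2\iint_{\Omega_s^2}\sinh(c[k]_+/s)\le C .
\]
As $e^t\le1+2\sinh t$ for $t\ge0$, this proves the third bound. In the same way, $\iint ww'k^3\ge0$ gives
\[
\iint ww'|k|^3\le2\iint ww'[k]_+^3\le C(s^3+s\eps^2)\le Cs^3 .
\]
H\"older's inequality now yields \eqref{eq:holder}. For the last claim take $\chi=1$ and use $\|w^{-1}\|_2\le2$.
\end{proof}

For the rest of Section 3, suppose that \eqref{eq:goal} is false. There is then a sequence of convex geometries with $\bar p\ge p_0$, $\lambda>0$ and
\begin{equation}\label{eq:bad}
\eps/\lambda\to0,\qquad\lambda\to0 .
\end{equation}
The second limit follows from the first by Lemma \ref{lem:qual}, since $\lambda\le B$. All limits below are along this sequence, and we discard finitely many of its terms when necessary. By centring and halving a near-maximiser in the definition of $\lambda$, we choose $f$ with
\[
|f|\le1,\qquad\textstyle\int f=0,\qquad\|Af\|_1\ge\lambda/3 .
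\]
Let $(X_i^-,X_i^0,X_i^+)$, $i\ge1$, be independent triples for $f$.

\begin{lemma}\label{lem:rigid}
Under \eqref{eq:bad}, $\E\big(F_2(X_1^+,X_2^+)-F_2(X_1^-,X_2^-)\big)^2=o(\lambda^2)$.
\end{lemma}
\begin{proof}
Let $Y\sim\nu$ be independent of the triples, and put $\Gamma^\bullet=(F_2(X_1^\bullet,Y)-1)/\lambda$. It suffices to show that $\Gamma^+-\Gamma^-\to0$ in $L^2$. Indeed, we can change one argument of $F_2$ at a time, and the other argument has law at most $2\nu$.

Take $s=\lambda$ in Lemma \ref{lem:kernel}. Then $w^{-2}\to1$ in $L^1$, so \eqref{eq:holder}, applied to indicator functions, shows that $k^2/\lambda^2$ is uniformly integrable along the sequence. Since $\|F_2-1-k\|_2=o(\lambda)$, the variables $(\Gamma^\bullet)^2$ are uniformly integrable too. The identity $T^21=1+\eta+T\eta$ shows that $\E_Y\Gamma^\bullet\to0$ in $L^2$, where $\E_Y$ averages over $Y$ only. By \eqref{eq:mid},
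\[
2\Gamma^0-\Gamma^+-\Gamma^-\ge-2\lambda\big((\Gamma^+)^2+(\Gamma^-)^2\big).
\]
The left side has mean $o(1)$, and the right side tends to $0$ in $L^1$. Hence
\begin{equation}\label{eq:affine}
2\Gamma^0-\Gamma^+-\Gamma^-\to0\quad\text{in }L^1 .
\end{equation}

Put $R^\bullet=F_2(X_1^\bullet,Y)^{c_2/\lambda}$. By \eqref{eq:exp} we can fix $c_2>0$ so that $\E(R^\bullet)^4\le6$. We have $\ln R^\bullet-c_2\Gamma^\bullet\to0$ in probability, so \eqref{eq:affine} gives $\E|(R^0)^2-R^+R^-|\to0$.

Let $r^\bullet=(\E_Y(R^\bullet)^2)^{1/2}$. The function $x\mapsto\int F_2(x,y)^{2c_2/\lambda}d\nu(y)$ is log-concave, so $(r^0)^2\ge r^+r^-$. Therefore
\[
\frac12\E\left[r^+r^-\left(\frac{R^+}{r^+}-\frac{R^-}{r^-}\right)^2\right]=\E\big[r^+r^--R^+R^-\big]\le\E\big[(R^0)^2-R^+R^-\big]\to0,
\]
where the first integrand is read as $0$ if $r^+r^-=0$. The variables $\ln R^\pm$ are tight. So are $\ln r^\pm$, by the moment bound and the inequality $\Prob(r^\pm\le t)\le2\Prob(R^\pm\le2t)$. It follows that
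\[
\Gamma^+-\Gamma^--c_2^{-1}\ln(r^+/r^-)\to0\quad\text{in probability}.
\]
The subtracted term does not involve $Y$. So resampling $Y$ changes $\Gamma^+-\Gamma^-$ by an amount that tends to $0$ in probability, and hence in $L^2$ by uniform integrability. Together with $\E_Y(\Gamma^+-\Gamma^-)\to0$ in $L^2$, this proves the lemma.
\end{proof}

\subsection{Common Neighbours of Many Nodes}

Define $m^\pm(y)=\E F(X_1^\pm,y)$ and $u^\pm=m^\pm-1=A(1+g^\pm)$. Then
\begin{equation}\label{eq:u}
\|u^\pm\|_1\le2\lambda,\qquad\|u^+-u^-\|_1\ge\lambda/3,\qquad\Big|\int u^\pm\Big|\le\eps .
\end{equation}
For an integer $N$ and a bounded weight $\omega$, let
\[
Z_\omega^\bullet=\int\omega(y)\prod_{i=1}^NF(X_i^\bullet,y)\,d\nu(y),\qquad Z^\bullet=Z_1^\bullet .
\]
Pr\'ekopa's theorem, and Lemma \ref{lem:tail} applied to $1+\eta$, give
\begin{equation}\label{eq:star}
Z^0\ge\sqrt{Z^+Z^-},\qquad\E Z^0=\int(1+\eta)^N\le3^{24N\eps}\quad\text{if }24N\eps\le1 .
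\end{equation}

With $\xi_i^\pm(y)=F(X_i^\pm,y)-m^\pm(y)$, we have the Hoeffding decomposition
\begin{equation}\label{eq:hoeffding}
Z_\omega^\pm=\sum_{J\subseteq\{1,\dots,N\}}\int\omega\,(m^\pm)^{N-|J|}\prod_{i\in J}\xi_i^\pm .
\end{equation}
Terms with different sets $J$ are orthogonal, whichever signs they carry. Let $k^\pm$ be the covariance kernel of $\xi_1^\pm$. As the law of $X_1^\pm$ is at most $2\nu$, the kernel $2k-k^\pm$ is positive semidefinite. By the Schur product theorem, for $|J|=j$ and bounded $\psi$,
\begin{equation}\label{eq:level}
\E\left(\int\psi\prod_{i\in J}\xi_i^\pm\right)^2=\iint\psi\psi'(k^\pm)^j\le2^j\iint\psi\psi'k^j .
\end{equation}
We first use these formulas to rule out large positive values of $u^\pm$.

\begin{lemma}\label{lem:utail}
Under \eqref{eq:bad}, for all $r\ge1$,
\[
\nu(u^\pm>r\lambda)\le(\eps/\lambda)^2r^{-3/2}+C\exp(-cr^{1/8}).
\]
\end{lemma}
\begin{proof}
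We treat $u^+$, the other case being identical. Put $\tau=r\lambda$ and $s=r^{3/4}\lambda$. We may assume $\tau\le B$. Then $\lambda\le s\le C\lambda^{1/4}$, and Lemma \ref{lem:kernel} applies.

Suppose that $S\subseteq\Omega_s$ has measure $q>0$, and that $m^\pm\ge\ell\ge1/2$ on $S$ for one choice of sign. Take $\omega=q^{-1}(m^\pm)^{-N}$ on $S$ and $\omega=0$ elsewhere, so that $\E Z_\omega^\pm=1$. If $8Ns\le c$, then \eqref{eq:hoeffding}, \eqref{eq:level}, Jensen's inequality and \eqref{eq:exp} give
\[
\Var Z_\omega^\pm\le q^{-2}\iint_{S\times S}e^{8N|k|}-1\le(2q^{-2})^{8Ns/c}-1 .
\]
Also $Z^\pm\ge q\ell^NZ_\omega^\pm$. By Chebyshev's inequality there is a constant $c_3>0$ such that
\begin{equation}\label{eq:lower}
\Prob\big(Z^\pm\ge q\ell^N/2\big)\ge0.9\qquad\text{whenever }Ns\ln(e/q)\le c_3 .
\end{equation}

Now take $S=\Omega_s\cap\{u^+>\tau\}$, assume that its measure $q$ is positive, and put $L=\ln(e/q)$ and $N=\lfloor c_3/(2sL)\rfloor$. By \eqref{eq:lower}, $Z^+\ge q(1+\tau)^N/2$ with probability at least $0.9$. The set $\Omega_s\cap\{u^-\ge-8s\}$ has measure at least $1/2$, by \eqref{eq:bad} and \eqref{eq:u}. So \eqref{eq:lower} also gives $Z^-\ge c$ with probability at least $0.9$. Finally, $Z^0\le6$ with probability at least $1/2$, by \eqref{eq:star}.

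These three events intersect, and \eqref{eq:star} forces $q(1+\tau)^N\le C$. As $\tau\le B$, this gives $(N+1)\tau\le CL$, and hence $\tau\le CsL^2$. Thus $q\le C\exp(-c\sqrt{\tau/s})$. Adding $\nu(\Omega_s^c)\le\eps^2/s^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cut}]
We derive a contradiction from \eqref{eq:bad}. Fix a small $\theta>0$ and take $N=\lfloor\theta/\lambda\rfloor$. The constants below do not depend on $\theta$. We go far enough along the sequence that each $o(1)$ term is at most $\theta^3$. Put
\[
U=\max(u^+,u^-,0),\qquad S=\Omega_\lambda\cap\{U\le1/N\},\qquad\tilde Z^\pm=Z^\pm_{\ind_S}\le Z^\pm .
\]
Integrating the bound of Lemma \ref{lem:utail} gives
\begin{equation}\label{eq:loss}
\int_{S^c}(1+NU)\le2\nu(\Omega_\lambda^c)+2N\int_{\{U>\lambda/\theta\}}U\le C\theta^3 .
\end{equation}

\emph{The means of $\tilde Z^\pm$.} For $N\ge2$ and $-1\le u\le1/N$,
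\begin{equation}\label{eq:elem}
(1+u)^N-1-Nu\ge c\min(N^2u^2,N|u|).
\end{equation}
This follows from Taylor's theorem when $|u|\le1/N$, and then from convexity when $u<-1/N$. Let $\gamma^\pm\ge0$ be the integral over $S$ of the left side of \eqref{eq:elem} at $u=u^\pm$. By \eqref{eq:u} we have $N\int U\ge c\theta$, and by \eqref{eq:loss} the same holds with the integral restricted to $S$. Hence $\gamma^++\gamma^-\ge c\int_SN^2U^2\ge c\theta^2$.

Put $\delta^\pm=\E\tilde Z^\pm-1$ and $\delta=\delta^++\delta^-$. Then
\[
\delta^\pm=\gamma^\pm+N\int u^\pm-\int_{S^c}(1+Nu^\pm)\ge\gamma^\pm-C\theta^3,
\]
and $\delta^\pm\le CN\|u^\pm\|_1\le C\theta$. For small $\theta$ it follows that
\begin{equation}\label{eq:delta}
c\theta^2\le\delta\le C\theta,\qquad\gamma^\pm\le2\delta,\qquad|\delta^\pm|\le2\delta .
\end{equation}

\emph{The fluctuations of $\tilde Z^+-\tilde Z^-$.} We bound the contribution of each level $j=|J|$ in \eqref{eq:hoeffding} to $\E(\tilde Z^+-\tilde Z^-)^2$. The weights $\psi_j=\ind_S(m^\pm)^{N-j}$ lie in $[0,e]$. On $S$ they satisfy $|\psi_j-1|\le C\min(N|u^\pm|,1)$. So \eqref{eq:loss}, \eqref{eq:elem} and \eqref{eq:delta} give
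\begin{equation}\label{eq:weights}
\|\psi_j-1\|_2^2\le\nu(S^c)+C\gamma^\pm\le C\delta .
\end{equation}

Level $0$ contributes $(\delta^+-\delta^-)^2\le C\theta\delta$.

For level $1$, note that $\iint k=\eps^2$. By \eqref{eq:level} and positive semidefiniteness, the second moment of this level of $\tilde Z^\pm$ is at most
\[
2N\iint\psi_1\psi_1'k\le4N\big(\eps^2+\|k\|_2\|\psi_1-1\|_2^2\big)\le C\theta\delta .
\]

For level $2$, first replace $\psi_2$ by $1$. By \eqref{eq:level}, \eqref{eq:holder} with $s=\lambda$, and \eqref{eq:weights}, the error has second moment at most
\[
CN^2\lambda^2\left(\int|\psi_2-1|^3w^{-2}\right)^{2/3}\le C\theta^2\big(\delta+o(1)\big)^{2/3}\le C\theta^{8/3}.
\]
After the replacement, the term for $J=\{1,2\}$ is $\int\xi_1^\pm\xi_2^\pm$. This is the orthogonal projection of $F_2(X_1^\pm,X_2^\pm)$ onto the functions that have conditional mean zero given either triple. By Lemma \ref{lem:rigid}, the difference between the two signs contributes $N^2o(\lambda^2)=o(1)$.

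For the remaining levels, \eqref{eq:exp} gives $\iint_{S\times S}|k|^j\le j!(C\lambda)^j$. So they contribute at most $C\sum_{j\ge3}\binom Njj!(C\lambda)^j\le C\theta^3$.

Adding these bounds and using $\delta\ge c\theta^2$, we find
\begin{equation}\label{eq:diff}
\E(\tilde Z^+-\tilde Z^-)^2\le C\theta^{2/3}\delta .
\end{equation}
Level $2$ of $\tilde Z^+$ alone has second moment at most $CN^2\|k\|_2^2\le C\theta^2$. Hence $\Var\tilde Z^+\le C\delta$, and $\Prob(\tilde Z^+<1/2)\le C\delta$.

\emph{The contradiction.} For $x,y\ge0$ we have
\[
(\sqrt x-\sqrt y)^2\le2(x-y)^2+|x-y|\,\ind(x<1/2).
\]
By \eqref{eq:diff} and the Cauchy--Schwarz inequality, $\E\big(\sqrt{\tilde Z^+}-\sqrt{\tilde Z^-}\big)^2\le C\theta^{1/3}\delta$. Since $N\eps\to0$, \eqref{eq:star} now gives
\[
2+\theta^3\ge2\E Z^0\ge2\E\sqrt{\tilde Z^+\tilde Z^-}\ge2+\delta-C\theta^{1/3}\delta .
\]
For small enough $\theta$ this contradicts $\delta\ge c\theta^2$. So \eqref{eq:goal} holds.
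\end{proof}

\begin{remark}
Neither convexity assumption can be dropped. The hard RGG on a circle with $\bar p=1/2$ has $\beta=0$ and positive cut norm. It can be realised with the Euclidean distance and a measure on $\R^2$ that is not log-concave. It can also be realised with uniform nodes on $[0,1]$ and the torus distance, for which $W$ is not log-concave.
\end{remark}

\section{Entropy and Convergence to $G(n,p)$}

We now turn Theorem \ref{thm:cut} into a bound on the whole ensemble. Revealing one node at a time and bounding relative entropy by a second moment is an established method \cite{BG,LR,BB}. Here the tail estimates that it needs come from Lemma \ref{lem:kernel}.

\begin{theorem}\label{thm:entropy}
There are constants $c,C>0$, depending only on $p_0$, such that every convex geometry with $p_0\le\bar p\le1-p_0$ satisfies
\begin{equation}\label{eq:entropy}
\binom n2h_2(\bar p)-Cn^3\beta\le H(\graph_n)\le\binom n2h_2(\bar p)\qquad\text{whenever }n^2\beta\le c,
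\end{equation}
and
\begin{equation}\label{eq:tv}
\TV\big(\graph_n,G(n,\bar p)\big)\le C\sqrt{n^3\beta}\qquad\text{for all }n .
\end{equation}
\end{theorem}
\begin{proof}
If $\beta=0$, then $W=\bar p$ almost everywhere by Theorem \ref{thm:cut}, and both claims hold. If $n^2\beta>c$, then \eqref{eq:tv} is trivial. Otherwise \eqref{eq:tv} follows from \eqref{eq:entropy} by Pinsker's inequality. So it remains to prove $\Delta_n\le Cn^3\eps^2$ when $n\eps$ is positive and below a small constant.

Define the positive semidefinite kernel
\[
\kappa(y,y')=\frac{\int(W(x,y)-\bar p)(W(x,y')-\bar p)\,d\nu(x)}{\bar p(1-\bar p)}=\frac{\bar p}{1-\bar p}\,(F_2-1-\eta-\eta').
\]
By \eqref{eq:goal}, Lemma \ref{lem:kernel} applies with $s=C\eps$. Thus
\begin{equation}\label{eq:kappa}
\|\kappa\|_2\le C\eps,\qquad\iint e^{cQ/\eps}\le2 .
\end{equation}

Fix $m<n$ and a set $S$ of measure $q>0$. Condition on $X_{m+1}\in S$, and consider the joint law of $X_1,\dots,X_m$ and the edges from these nodes to node $m+1$. Let $D(S)$ be its relative entropy, in nats, with respect to the law in which these edges are independent Bernoulli$(\bar p)$ variables, independent of the positions. The likelihood ratio is
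\[
\frac1q\int_S\prod_{i=1}^m\left(1+\frac{(W(X_i,y)-\bar p)(I_{i,m+1}-\bar p)}{\bar p(1-\bar p)}\right)d\nu(y).
\]
Under the reference law, the product of the $i$th factors at $y$ and $y'$ has mean $1+\kappa(y,y')$, which is therefore non-negative. Jensen's inequality gives
\begin{equation}\label{eq:row}
D(S)\le\ln\left(q^{-2}\iint_{S\times S}(1+\kappa)^m\right).
\end{equation}
Given $X_1,\dots,X_m$, the new edges are independent of the graph on the first $m$ nodes. By the chain rule and the convexity of relative entropy,
\[
(\Delta_{m+1}-\Delta_m)\ln2\le\sum_jq_jD(S_j)
\]
for any partition of $\R^d$ into sets $S_j$ of measure $q_j$, where null sets are omitted. We take $S_0=\Omega_{1/n}$ and $S_j=\{2^{j-1}<n|\eta|\le2^j\}$ for $j\ge1$. Then $1-q_0\le n^2\eps^2$, and $q_j\le4^{1-j}n^2\eps^2$ for $j\ge1$.

On $S_0\times S_0$ we use $(1+\kappa)^m\le1+m\kappa+n^2\kappa^2e^{n[\kappa]_+}$. Positive semidefiniteness and \eqref{eq:kappa} give
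\[
0\le\iint_{S_0\times S_0}\kappa\le2\iint\kappa+2(1-q_0)\|\kappa\|_2\le C(\eps^2+n^2\eps^3)\le Cn\eps^2 .
\]
On the same set, $n[\kappa]_+\le C$ where $Q\le1/n$, and $|\kappa|\le CQ$ where $Q>1/n$. So by \eqref{eq:kappa},
\[
\iint_{S_0\times S_0}\kappa^2e^{n[\kappa]_+}\le C\|\kappa\|_2^2+C\iint Q^2e^{CnQ}\le C\eps^2 .
\]
Hence $D(S_0)\le Cn^2\eps^2$.

For $j\ge1$ we have $n\kappa\le CnQ+C2^j$ on $S_j\times S_j$. By \eqref{eq:row}, Jensen's inequality and \eqref{eq:kappa},
\[
D(S_j)\le C2^j+Cn\eps\ln(2q_j^{-2}).
\]
Therefore
\[
\sum_{j\ge1}q_jD(S_j)\le C\sum_{j\ge1}\big(2^jq_j+n\eps\sqrt{q_j}\big)\le Cn^2\eps^2 .
\]
Summing over $m$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:three}
For a sequence of convex geometries with $\bar p\to p\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\beta\to0$.
\item[(ii)] $\graph_n\to G(n,p)$ in distribution for every fixed $n$.
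\item[(iii)] $\graph_3\to G(3,p)$ in distribution.
\item[(iv)] $H(\graph_n)\to\binom n2h_2(p)$ for every fixed $n$.
\item[(v)] $H(\graph_3)\to3h_2(p)$.
\end{enumerate}
If $n$ varies along the sequence, then $\TV(\graph_n,G(n,\bar p))$ tends to $0$ when $n^3\beta\to0$, and to $1$ when $n\beta\to\infty$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:entropy}, (i) implies (ii) and (iv), which contain (iii) and (v). Pinsker's inequality shows that (v) implies (iii). Since $\beta$ is a covariance of two edges of $\graph_3$, (iii) implies (i).

Only the case $n\beta\to\infty$ remains. Sum $(I_{ij}-\bar p)(I_{il}-\bar p)$ over distinct $i,j,l$. The mean is of order $n^3\beta$ in $\graph_n$, and is zero in $G(n,\bar p)$. The conditional mean of a term, given the position of one of its nodes, has second moment at most $\beta$. So two terms that share exactly one node have covariance at most $\beta$. The variance is thus $O(n^5\beta+n^4)=o(n^6\beta^2)$ in both ensembles, and Chebyshev's inequality separates them.
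\end{proof}

\begin{remark}
The inequality of Badiu and Coon \cite{BC} reads $\Delta_n\ge\binom n2\Delta_3/3$. Pinsker's inequality gives $\beta\le\sqrt{\Delta_3}$. So, under its hypotheses, Theorem \ref{thm:entropy} supplies a converse: $\Delta_n\le Cn^3\sqrt{\Delta_3}$ whenever $n^4\Delta_3\le c$. A three-node calculation, such as those for the cube in \cite{BD}, therefore constrains the entropy of larger graphs from both sides.
\end{remark}

\begin{corollary}\label{cor:dist}
Take any sequence of norms and log-concave node densities. Let $V_{ij}$ be the distance $\|X_i-X_j\|$ transformed by its distribution function, so that $V_{ij}$ is uniform on $[0,1]$. If $V_{12}$ and $V_{13}$ are asymptotically independent, then $(V_{ij})_{i<j\le n}$ converges to a family of independent uniform variables for every fixed $n$.
\end{corollary}
\begin{proof}
Fix numbers $t_{ij}\in(0,1)$. Up to a null set, $\{V_{ij}\le t_{ij}\}$ is the edge event of a hard RGG with $\bar p=t_{ij}$ and $\beta\to0$. In $\E\prod\ind(V_{ij}\le t_{ij})$, replace the factors by $t_{ij}$ one at a time. When all nodes other than $i$ and $j$ are fixed, the other factors have the form $g(X_i)h(X_j)$ with $0\le g,h\le1$. So each replacement costs at most a cut norm, which tends to $0$ by Theorem \ref{thm:cut}.
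\end{proof}

\section{Hard RGGs in High-Dimensional Balls}

\subsection{The Euclidean Ball}

The next result shows that the condition $n^3\beta\to0$ is of the best possible order. Its second half uses the signed triangle test of \cite{BDER}.

\begin{proposition}\label{prop:ball}
Consider the hard RGG with uniform nodes in the Euclidean unit ball, the Euclidean distance and $r_0=\sqrt2$. As $d\to\infty$, we have $\bar p\to1/2$ and $\beta=O(1/d)$. The distance $\TV(\graph_n,G(n,\bar p))$ tends to $0$ if $n^3/d\to0$, and to $1$ if $n^3/d\to\infty$.
\end{proposition}
\begin{proof}
Write two nodes as $R\Theta$ and $R'\Theta'$, with $\Theta,\Theta'$ on the unit sphere. Let $W_0=\ind(\Theta\cdot\Theta'\ge0)$, so that $W_0\le W$. The density of $\Theta\cdot\Theta'$ is at most $C\sqrt d$. By treating the cases $RR'\ge1/2$ and $RR'<1/2$ separately, we get
\[
\Prob(W\ne W_0\mid R,\Theta,R')\le C\sqrt d\,(2-R^2-R'^2).
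\]
Since $\E(1-R^2)^2=O(d^{-2})$, we obtain $\beta=O(1/d)$ and $\E(W-W_0)=O(d^{-1/2})$. Theorem \ref{thm:entropy} gives the first limit.

Let $M$ and $M_0$ be the operators with kernels $W-\bar p$ and $W_0-1/2$. Then $\|M-M_0\|_\HS=O(d^{-1/4})$. The kernel of $M_0^2$ is $(2\pi)^{-1}\arcsin(\Theta\cdot\Theta')$, so
\[
\tr M_0^3=\frac{\E|\arcsin(\Theta\cdot\Theta')|}{4\pi}\ge cd^{-1/2},\qquad\|M_0\|_\op^2\le\|M_0^2\|_\HS\le Cd^{-1/2}.
\]
Expanding around $M_0$ gives $\tr M^3=\tr M_0^3+O(d^{-3/4})$ and $\|M^2\|_\HS=O(d^{-1/2})$.

The sum of $(I_{ij}-\bar p)(I_{jl}-\bar p)(I_{il}-\bar p)$ over $i<j<l$ therefore has mean at least $cn^3/\sqrt d$. Two distinct terms that share a node or an edge have covariance at most $\|M^2\|_\HS^2$, as one sees by conditioning on the shared positions. So the variance is $O(n^3+n^5/d)$. In $G(n,\bar p)$ the mean is zero and the variance is $O(n^3)$. Chebyshev's inequality gives the second limit.
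\end{proof}

\subsection{The $\ell_a$ Balls}

By Corollary \ref{cor:three}, the question of \cite{BD} about balls reduces to a calculation with three nodes. We allow the distance to vary as well as the ball. The outcome is shown in Table \ref{tab:lp}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}\hline
Node domain & $b=2$ & $b\ne2,\infty$ & $b=\infty$\\\hline
Euclidean ball ($a=2$) & \checkmark & $\times$ & \checkmark\\
$\ell_a$ ball, $a\ne2,\infty$ & $\times$ & $\times$ & \checkmark\\
Cube ($a=\infty$) & $\times$ & $\times$ & \checkmark\\\hline
\end{tabular}
\caption{Convergence of the dense hard RGG with the $\ell_b$ distance to the ER ensemble. Non-convergence in the cube was found in \cite{Erba,BD}.}
\label{tab:lp}
\end{table}

\begin{proposition}\label{prop:lp}
Fix $a,b\in[1,\infty]$ and $n\ge3$. Consider the hard RGG with uniform nodes in the unit $\ell_a$ ball of $\R^d$ and the $\ell_b$ distance, with radii such that $\bar p\to p\in(0,1)$. Then $\graph_n\to G(n,p)$ as $d\to\infty$ if and only if $a=b=2$ or $b=\infty$.
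\end{proposition}

The calculation is given in Appendix \ref{app:lp}.

\section{Conclusion}

For dense RGGs with a log-concave node density and connection function, the covariance of two adjacent edges decides whether the limit is ER. It also bounds the distance to the ER ensemble and, for $n^2\beta\le c$, the entropy deficit, uniformly in the dimension and the norm. The role that adjacent pairs play in the Gaussian limit of \cite{BD} thus persists in every convex geometry, whether or not a CLT holds.

Several questions remain. Our constants are not explicit and depend on $p_0$, so the results do not cover sparse graphs. Corollary \ref{cor:three} places the critical number of nodes between the orders $\beta^{-1/3}$ and $\beta^{-1}$, and it would be useful to know which further statistics locate it exactly. When $\beta$ does not vanish, the limiting entropy is below the ER value, but we do not identify the radius that maximises it. In particular, we do not settle the conjecture of \cite{BD} that the maximum in the cube occurs at $\bar p=1/2$.

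\appendix
\section{Adjacent Edges in the $\ell_a$ Ball}\label{app:lp}

We prove Proposition \ref{prop:lp}. By Corollary \ref{cor:three}, we must decide when $\beta\to0$. Constants here may depend on $a$, $b$ and $p$.

For $a<\infty$, let $Y,Y'$ and the coordinates $Y_{il}$ of vectors $Y_i\in\R^d$ be independent, with density proportional to $e^{-|y|^a/a}$. Then $\E|Y|^a=1$. By \cite{SZ}, $V_i^{1/d}Y_i/\|Y_i\|_a$ is uniform in the unit ball when $V_i$ is independent and uniform on $[0,1]$. After scaling the ball by $d^{1/a}$, we may write $X_i=\zeta_iY_i$, where
\[
\zeta_i=1-\frac1{ad}\sum_{l=1}^d(|Y_{il}|^a-1)+O_\Prob(1/d).
\]
For $a=\infty$, take the coordinates uniform on $[-1,1]$ and $\zeta_i=1$, and omit all terms containing $|\cdot|^a$ below.

\subsection{The Case $b<\infty$}

Put $\mu=\E|Y-Y'|^b$ and $\sigma=b\mu/(2a)$. The convex functions $d^{-1}\sum_l|\zeta Y_{1l}-\zeta'Y_{2l}|^b$ of $(\zeta,\zeta')$ converge to $\E|\zeta Y-\zeta'Y'|^b$. The limit is differentiable at $(1,1)$, and both partial derivatives equal $b\mu/2$, by symmetry and homogeneity. Subgradients at points tending to $(1,1)$ therefore converge to this gradient. It follows that
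\[
\frac{\|X_1-X_2\|_b^b-\mu d}{\sqrt d}=\frac1{\sqrt d}\sum_{l=1}^d\Big(|Y_{1l}-Y_{2l}|^b-\mu-\sigma\big(|Y_{1l}|^a+|Y_{2l}|^a-2\big)\Big)+o_\Prob(1).
\]
The summand has positive variance, because $|y-y'|^b$ is not a sum of a function of $y$ and a function of $y'$. By the CLT, two adjacent normalised distances converge to a Gaussian pair with covariance
\[
\Var\big(\varphi(Y)-\sigma|Y|^a\big),\qquad\text{where }\varphi(y)=\E|y-Y'|^b .
\]
A Gaussian quadrant probability is strictly increasing in the correlation. So $\beta\to0$ exactly when $\varphi(y)-\sigma|y|^a$ is constant on the support of $Y$.

In the interior of that support, $\varphi''$ is continuous and positive. This rules out $a=\infty$. For $a<\infty$, the behaviour at $y=0$ forces $a=2$, and the growth as $y\to\infty$ forces $b=a$. When $a=b=2$ we have $\varphi(y)=y^2+1$ and $\sigma=1$, so the difference is indeed constant.

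\subsection{The Case $b=\infty$}

First place the nodes at the points $Y_i$. Let $g_r(y)=\Prob(|y-Y'|>r)$ and $\bar g(r)=\E g_r(Y)$. At radius $r$, one edge has probability $(1-\bar g(r))^d$, and two adjacent edges have probability $(1-2\bar g(r)+\E g_r(Y)^2)^d$. Thus $\bar g(r)$ is of order $1/d$, and it suffices to show that $\E g_r(Y)^2=o(\bar g(r))$.

For $a=\infty$ this holds because $r\to2$, and so $\sup g_r\to0$ on $[-1,1]$. For $a<\infty$ we have $r\to\infty$, and for each fixed $K$,
\[
\E g_r(Y)^2\le\Prob(|Y|>K)\,\bar g(r)+\Prob(|Y|>r-K).
\]
The last term is $o(\bar g(r))$. For $a=1$ this is because $\bar g(r)\asymp re^{-r}$. For $a>1$ it is because $\bar g(r)\ge c_K\Prob(|Y|>r-K-1)$ and the hazard rate of $|Y|$ tends to infinity. Letting $K\to\infty$ gives the claim.

It remains, for $a<\infty$, to return from $Y_i$ to $X_i$. This changes each distance by $O_\Prob(d^{-1/2}\ln d)$. With probability tending to $1$, the distance $\|Y_1-Y_2\|_\infty$ is at most $C\ln d$. The function $-\ln\bar g(r)$ is convex for $r\ge0$ and is $O(1+r^a)$, so its slope on this range is bounded by a power of $\ln d$. Changing $r$ by $d^{-1/3}$ therefore multiplies $\bar g(r)$ by $1+o(1)$, and changes $(1-\bar g(r))^d$ by $o(1)$. Hence each edge is the same in the two models with probability tending to $1$, and $\beta\to0$. \qed

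\end{document}
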